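# Square-Root-Logarithmic Regret for Weak Contextual Bandits with Vanishing Analytic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual multi-armed bandit (CMAB) is *weak*, in the sense of Rawson and Freeman, when one arm beats the others by a margin across all contexts. Their Deep UCB method learns the noise variance as a function of the context, and they give an $O(\ln^2 n)$ regret bound on this class. We study how much learning the variance can save. Suppose that rewards are Gaussian, means are Hölder continuous, and contexts are i.i.d. with a density bounded below on a cube. We construct one policy, given neither these functions nor the horizon, that pulls an inferior arm $O(\ln n)$ times in expectation. This falls to $O(\ln n/\ln\ln n)$ if the arm's variance is Hölder and vanishes somewhere, and to $O(\sqrt{\ln n})$ if it is real analytic and vanishes somewhere. Conversely, every consistent policy needs $\Omega(\sqrt{\ln n})$ pulls on almost every translate of every nonzero analytic variance function on $\mathbb R^m$. Finite smoothness does not suffice for this rate: every consistent policy needs order $\ln n/\ln\ln n$ pulls, for infinitely many $n$, on some $C^r$ variance with a zero.

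**Keywords:** Contextual Bandit, Regret, Lower Bound, Heteroscedastic Noise, Analytic Function, Neural Network

## 1. Introduction

A system that selects information for its users often finds that one option is best for everyone. The context then seems useless, since it never changes the right choice. However, feedback may be more reliable in some contexts than in others. A learner that knew where feedback is reliable could confine its experiments to those contexts.

Rawson and Freeman [RF21] bring together the ingredients of this question. Their Deep UCB algorithm trains one network for the mean reward and a second for the variance. Their analysis treats Gaussian rewards with context-dependent variance on *Weak CMAB* problems, and states a regret bound of $O(\ln^2 n)$. Removing one logarithm is routine, because a policy that ignores the context can do it. We ask whether learning the variance can lower the order any further.

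It can when the variance vanishes at some context, even though that context is unknown and every pull spent looking for it costs regret. For analytic variances we obtain regret $O(\sqrt{\ln n})$, with a matching lower bound for almost every translate. In particular, suppose that the noise of each inferior arm is a standard normal multiplied by an unknown sigmoid network that changes sign. Under the assumptions in the abstract, the optimal order of regret is then $\sqrt{\ln n}$ for almost all weights.

Section 2 reviews related results and Section 3 sets up the problem. Section 4 gives the algorithm and Section 5 works through an example. Section 6 states the bounds and Section 7 concludes. Proofs are in the appendix.

## 2. Previous Work

Logarithmic regret is the classical benchmark [LR85], [ACF02]. A normal arm with gap $\Delta$ and unknown variance $\sigma^2>0$ optimally receives $(2+o(1))\ln n/\ln(1+\Delta^2/\sigma^2)$ pulls [CHK18]. The coefficient tends to zero with $\sigma$, but the formula does not say what rate replaces it when small variances must be searched for.

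The closest work is by Wang, Kulkarni and Poor [WKP05]. When the best arm does not depend on the context, they postpone exploration until the most informative context arrives. We use that idea. Their model has finitely many contexts and finite divergences, so waiting improves the coefficient of $\ln n$ and leaves the order unchanged. Bhat, Luo and Saha [BLS26] learn the least noisy of finitely many sources, again with logarithmic regret. Lumbreras and Tomamichel [LT24] obtain $O(\ln^3 n)$ minimax regret for linear bandits on a sphere whose noise vanishes at the optimal action. Variance-dependent minimax bounds for contextual bandits appear in [JQRW24]. We know of no earlier $\sqrt{\ln n}$ upper or lower bound for the problem studied here.

Several of our tools are borrowed. Quantile indices appear in [SBWH15]. Confidence statements that rest only on unimodality appear in [Ede90]. Our search adapts the determinant exchange used to compute barycentric spanners [AK08]. Geometric convergence under noise that vanishes at the optimum has been studied for evolution strategies [Cau14]. Here we need it for an arbitrary analytic function, whose zeros may be degenerate.

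## 3. Weak Contextual Bandits

As in the analysis of [RF21], one of $K\ge2$ arms is pulled in each round. The contexts $X_t$ are i.i.d. on $\mathcal X=[0,1]^m$ with density at least $p_0>0$. Distances are in the maximum norm. The learner sees $X_t$, chooses $I_t$, and receives
$$\mu_{I_t}(X_t)+\sqrt{v_{I_t}(X_t)}\,\xi_t ,$$
where the $\xi_t$ are independent standard normals. The functions $\mu_i$ and $v_i\ge0$ are continuous and unknown.

Write $\mu_{i,\min}$ and $\mu_{i,\max}$ for the extremes of $\mu_i$. The problem is a *Weak CMAB* if some arm $*$ satisfies
$$\Delta_i:=\mu_{*,\min}-\mu_{i,\max}>2(\mu_{i,\max}-\mu_{i,\min})\qquad\text{for all } i\ne *.$$
Our upper bounds use only $\Delta_i>0$.

Let $T_i(n)$ count the pulls of arm $i$ in $n$ rounds. The regret
$$\mathbb E\sum_{t\le n}\big(\mu_*(X_t)-\mu_{I_t}(X_t)\big)$$
lies between two positive multiples of $\sum_{i\ne*}\mathbb E T_i(n)$, so we bound pulls. A policy is *consistent* if its regret is $O(n^a)$ for every $a>0$ on every Weak CMAB. Implied constants may depend on the instance.

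## 4. Quiet Upper Confidence Bound for Weak CMAB

Quiet UCB searches for a context where an arm has little noise. It uses that context to put a *cap* on the arm's index. The policy restarts in epochs, indexed by the powers of two $b\ge m+3$, and epoch $b$ lasts $\lceil e^{b^2}\rceil$ rounds. All ties are broken lexicographically.

There are four elementary routines. The last three act on the arm currently being studied.

- **MedianUCB$(N,U_1,\dots,U_K)$** pulls the arm with the largest index. Suppose this routine has pulled arm $i$ exactly $s$ times. The index is the minimum of the cap $U_i$ and the $\lceil s/2+\sqrt{s\ln N}\rceil$-th smallest of those rewards. An order statistic that does not exist counts as $+\infty$.

- **Probe$(x)$** waits for the next round with $\|X_t-x\|\le e^{-b}$ and pulls the arm.

- **Estimate$(x,\eta,M)$** makes $2M$ probes at $x$, with rewards $Y_1,\dots,Y_{2M}$, and returns
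$$\hat w=\eta+\frac1{2M}\sum_{l=1}^M(Y_{2l}-Y_{2l-1})^2 .$$

- **Certify$(x,k)$** makes $k+1$ probes at $x$, with rewards $Y_0,\dots,Y_k$. Put $\gamma=1/\ln b$. If $|Y_l-Y_0|\le\gamma e^{-2b^2/k}$ for all $l$, it issues the cap $Y_0+2\gamma$.

The search has an integer parameter $q\ge1$, which is a guess at how degenerate the zeros are. Let $\phi_1,\dots,\phi_d$ be the monomials in $m$ variables of degree less than $4q$. Let $M_q$ be the least $M$ such that $S\sim\chi^2_M/M$ satisfies
$$\mathbb E\exp(150q|\ln S|)\le\exp\big(1/(14d^2)\big).\tag{1}$$
Such an $M$ exists because $S\to1$ in probability and $\mathbb E S^{\pm300q}\to1$ as $M\to\infty$. Algorithm 1 aims to turn a point of variance $e^{-L}$ into a point of variance $e^{-2L}$.

**Algorithm 1: Exchange$(y,L,q)$**

1. Set $Q=\{x\in\mathcal X:\|x-y\|\le e^{-L/q}\}$ and $\eta=e^{-3L}$. Choose nodes $x_1,\dots,x_d\in Q$ maximizing $|\det(\phi_l(x_j))|$.
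2. Repeat $\lceil6dL\rceil$ times:
   - Let $\ell_1,\dots,\ell_d$ be the Lagrange polynomials of the nodes. Compute fresh values $\hat w_j=\text{Estimate}(x_j,\eta,M_q)$.
   - Put $F=\sum_j\hat w_j\ell_j$ and $A=\sum_j\hat w_j|\ell_j|$. Let $x_0$ minimize $F/A$ on $Q$, and compute $\hat w_0=\text{Estimate}(x_0,\eta,M_q)$.
   - Let $j\ge1$ maximize $\hat w_j|\ell_j(x_0)|$. If this maximum is at least $e\,\hat w_0$, replace $x_j$ by $x_0$.
3. Return the point that received the smallest estimate during the call.

**Algorithm 2: Study of one arm**

The study stops as soon as a cap is issued.

1. Divide $\mathcal X$ into $\lfloor b^{1/(2m)}\rfloor^m$ equal cubes. Call $\text{Estimate}(x,1/b,\lceil\sqrt b\rceil)$ at each center, and let $y_0$ be the center with the smallest estimate.
2. For $q=1,2,\dots$, make the following *attempt*:
   - Set $y=y_0$ and $L=(\ln b)/q$.
   - While $L<b/q$, replace $y$ by $\text{Exchange}(y,L,q)$ and then double $L$.
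   - Call $\text{Certify}(y,8qb)$.

   The number of probes in an attempt is known in advance. Go to step 3 when the next attempt would bring the total for step 2 above $b^{3/2}$.
3. For $k=1,2,4,\dots,b^2$, call $\text{Certify}(y_0,k)$.

**Algorithm 3: Quiet UCB, epoch $b$**

1. Set $N_1=\lceil e^{(m+1)b}\rceil$ and $N_2=\lceil e^{b^2}\rceil$.
2. Study the arms one after another. Give every round spent waiting to a single run of $\text{MedianUCB}(N_1,\infty,\dots,\infty)$. Stop when all studies end or $N_1$ rounds have passed.
3. Let $U_i$ be the cap issued for arm $i$, or $\infty$ if there is none. Finish the epoch with a fresh run of $\text{MedianUCB}(N_2,U_1,\dots,U_K)$.

Waiting is affordable even though the best arm is unknown. It lasts $e^{O(b)}$ rounds, over which MedianUCB has regret $O(b)$.

## 5. An Example

Take two arms and uniform contexts on $[0,1]$. The first pays $N(1,1)$. The second pays $N(0,(x-z)^2)$, where $z$ is unknown.

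A consistent policy must rule out that the second arm pays $N(2,1)$, which takes about $\ln n$ units of log-likelihood. A pull at distance $\rho$ from $z$ supplies $\ln(1/\rho)+O(1)$ units. If $z\in[0,1]$, one expects $k$ pulls to locate $z$ to within $e^{-\Theta(k)}$. The evidence after $k$ pulls is then of order $1+2+\dots+k$, which reaches $\ln n$ at $k\asymp\sqrt{\ln n}$.

The next section makes this heuristic rigorous. The optimal order is $\sqrt{\ln n}$ for almost every $z\in[0,1]$, and $\ln n$ for every $z\notin[0,1]$.

## 6. Regret Bounds Analysis

We rely on two classical facts about analytic functions.

**Theorem 1.**

(i) *(Łojasiewicz inequality; [BM88], Section 6.) Let $v$ be real analytic near $\mathcal X$, and let $Z=\{x\in\mathcal X:v(x)=0\}$ be nonempty. There are $C,\beta>0$ with $\operatorname{dist}(x,Z)^\beta\le C|v(x)|$ on $\mathcal X$.*

(ii) *(Good directions lemma; [vdD98], Chapter 7, Section 4, applied to the o-minimal structure $\mathbb R_{\rm an}$.) Let $v\not\equiv0$ be real analytic on $\mathbb R^m$, and let $W$ be a closed cube. There is a unit vector $u$ such that every line parallel to $u$ contains only finitely many zeros of $v$ in $W$.*

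The first fact is used for the upper bound and the second for the lower bound.

**Theorem 2.** *On every Weak CMAB as in Section 3, Quiet UCB satisfies the following for each inferior arm $i$.*

(a) *$\mathbb ET_i(n)=O(\ln n)$. In particular, Quiet UCB is consistent.*

(b) *If $\mu_i$ and $v_i$ are Hölder continuous and $v_i$ has a zero in $\mathcal X$, then $\mathbb ET_i(n)=O(\ln n/\ln\ln n)$.*

(c) *If $\mu_i$ is Hölder continuous, and $v_i$ is real analytic near $\mathcal X$ with a zero in $\mathcal X$, then $\mathbb ET_i(n)=O(\sqrt{\ln n})$.*

The policy is not told which case holds, and it uses no smoothness constants.

For the lower bounds, fix a Weak CMAB and an inferior arm $i$. Write $\mathbb P_v$ and $\mathbb E_v$ for the instance in which $v_i$ is replaced by $v$ and nothing else changes.

**Theorem 3.** *Every consistent policy satisfies the following.*

(a) *If $\min_{\mathcal X}v>0$, then $\mathbb E_vT_i(n)=\Omega(\ln n)$.*

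(b) *For each integer $r\ge1$ there is a $C^r$ function $v:\mathcal X\to[0,1]$ with a zero such that*
$$\mathbb E_vT_i(n)\ge\frac{\ln n}{25r\ln\ln n}\qquad\text{for infinitely many }n.$$
*Given any positive $\omega(n)\to\infty$, the same holds for some $C^\infty$ function with $\omega(n)$ in place of $25r$.*

(c) *Let $v\ge0$ be real analytic on $\mathbb R^m$ and not identically zero, and let $B$ be a closed ball. There is $c>0$, independent of the policy, such that for almost every $z\in B$,*
$$\liminf_{n\to\infty}\frac{\mathbb E_{v(\cdot-z)}T_i(n)}{\sqrt{\ln n}}\ge c .$$

Part (a) is the classical bound, included for comparison. Part (b) shows that analyticity in Theorem 2(c) cannot be replaced even by infinite differentiability. Part (c) shows that no shape of the zero set allows a rate below $\sqrt{\ln n}$ at typical locations. The function in (b) and the null set in (c) may depend on the policy, which could have particular locations built into it.

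The proof uses consistency at just one instance, in which arm $i$ has constant mean and unit variance.

**Corollary 4.** *Fix Hölder means satisfying the Weak CMAB condition. Let $v_i=g_i^2$, where each $g_i$ is a fully connected network of fixed architecture, with logistic hidden units, biases and an affine output.*

- *If every inferior $g_i$ has a zero in $\mathcal X$, Quiet UCB has regret $O(\sqrt{\ln n})$. Each consistent policy has regret $\Omega(\sqrt{\ln n})$ for almost all such weights.*
- *For all other weights, Quiet UCB has regret $O(\ln n)$ and each consistent policy has regret $\Omega(\ln n)$.*

The first case contains a nonempty open set of weights, because a change of sign survives small perturbations.

## 7. Conclusion

On Gaussian Weak CMAB problems with Hölder means and a context density bounded below, learning the variance can change the order of the regret. When the inferior arms have analytic variances with zeros, the $\ln^2 n$ of [RF21] improves to $\sqrt{\ln n}$. For almost every translate of a nonzero analytic variance it improves no further.

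These results are asymptotic and rely on the shape of the Gaussian noise. Our constants are very large, and we make no claim that Quiet UCB is practical. The optimal coefficient of $\sqrt{\ln n}$ remains open, even for the example of Section 5.

## References

[LR85] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 1985.

[BM88] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67, 1988.

[Ede90] D. Edelman. A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. *The American Statistician* 44, 1990.

[vdD98] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[ACF02] P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 2002.

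[WKP05] C.-C. Wang, S. R. Kulkarni and H. V. Poor. Bandit problems with side observations. *IEEE Transactions on Automatic Control* 50, 2005.

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74, 2008.

[Cau14] M.-L. Cauwet. Noisy optimization: convergence with a fixed number of resamplings. arXiv:1404.2553, 2014.

[SBWH15] B. Szörényi, R. Busa-Fekete, P. Weng and E. Hüllermeier. Qualitative multi-armed bandits: a quantile-based approach. *ICML*, 2015.

[CHK18] W. Cowan, J. Honda and M. N. Katehakis. Normal bandits of unknown means and variances. *Journal of Machine Learning Research* 18, 2018.

[RF21] M. Rawson and J. Freeman. Deep upper confidence bound algorithm for contextual bandit ranking of information selection. arXiv preprint, 2021.

[JQRW24] Z. Jia, J. Qian, A. Rakhlin and C.-Y. Wei. How does variance shape the regret in contextual bandits? arXiv:2410.12713, 2024.

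[LT24] J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. arXiv:2402.12042, 2024.

[BLS26] A. Bhat, H. Luo and A. Saha. One good source is all you need: near-optimal regret for bandits under heterogeneous noise. arXiv:2602.14474, 2026.

## Appendix

### A. Proof of Theorem 2

**Lemma 5.** *Run MedianUCB with parameter $N\ge2$ on at most $N$ rounds, selected in any non-anticipating way. If $U_*\ge\mu_{*,\min}$, an inferior arm $i$ is pulled $O(\ln N)$ times in expectation, uniformly in the caps. If also $U_i<\mu_{*,\min}$, the expectation is at most $1$.*

*Proof.* Draw in advance an i.i.d. sequence of noises for each arm, and use them in order.

A reward of arm $*$ is below $\mu_{*,\min}$ only if its noise is negative. So its index after $s$ pulls is below $\mu_{*,\min}$ only if at least $s/2+\sqrt{s\ln N}$ of its first $s$ noises are negative. By Hoeffding's inequality and a union bound, this happens for some $s\le N$ with probability at most $1/N$. That event contributes at most one expected pull.

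Outside that event, arm $i$ is pulled only when its index is at least $\mu_{*,\min}$. This proves the second claim.

For the first, put $\tau=\Delta_i/(1+\max\sqrt{v_i})$ and write $\mathbb P(\xi\le\tau)=\frac12+2p$, with $p>0$. A noise at most $\tau$ gives a reward below $\mu_{*,\min}$. For $s\ge p^{-2}\ln N$, an index of at least $\mu_{*,\min}$ therefore requires fewer than $s/2+ps$ such noises among the first $s$. This has probability at most $e^{-2p^2s}$, which is summable in $s$. ∎

**Lemma 6.** *Given the past, a call to Certify for any arm $i$ issues a cap outside $[\mu_{i,\min},\,\mu_{i,\max}+4\gamma]$ with probability at most $e^{-2b^2}$.*

*Proof.* Such a cap requires $Y_0$ to be more than $2\gamma$ away from $[\mu_{i,\min},\mu_{i,\max}]$. Condition on such a $Y_0$, and put $\theta=e^{-2b^2/k}$. Each later reward must fall in an interval of length $2\gamma\theta$ at distance at least $\gamma$ from its mean.

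A symmetric unimodal density is at most $1/(2\gamma)$ at that distance from its center. A reward with zero variance misses the interval. So each of the $k$ rewards falls in the interval with conditional probability at most $\theta$, and $\theta^k=e^{-2b^2}$. ∎

The next lemma is deterministic. The *error* of an estimate $\hat w$ made at $x$ is $|\ln(\hat w/w(x))|$, where $w=v+\eta$ and $v$ is the variance of the arm being studied.

**Lemma 7.** *Consider a call to Exchange, and put $\epsilon=1/(40d)$. Suppose that:*

- *$v$ has a zero in $Q$, and $\max_Qw\le e^L$;*
- *some polynomial of degree less than $4q$ is within $\epsilon\eta$ of $w$ on $Q$;*
- *the errors of all estimates in the call sum to at most $L/40$.*

*Then the returned point $y'$ satisfies $w(y')\le40d\,e^{L/40}\eta$.*

*Proof.* It suffices to show that some estimated point has $w<\eta/\epsilon$. Indeed, choosing the smallest estimate then loses a factor of at most $e^{L/40}$. Suppose instead that every estimated point has $w\ge\eta/\epsilon$.

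The initial determinant is nonzero because $Q$ has interior. Replacing $x_j$ by $x_0$ multiplies it by $\ell_j(x_0)\ne0$. Hence the potential
$$\Phi=\ln|\det(\phi_l(x_j))|-\sum_{j=1}^d\ln w(x_j)$$
is always finite. Let $\mathcal E$ be the sum of the $d+1$ errors in one iteration. By the replacement rule, a replacement increases $\Phi$ by at least $1-\mathcal E$.

We claim that a replacement occurs whenever $\mathcal E\le\epsilon$. Since $\sum_j\ell_j=1$ and $\hat w_j\ge\eta$, we have $A\ge\eta\sum_j|\ell_j|\ge\eta$. Interpolation reproduces the approximating polynomial, so on $Q$,
$$\Big|w-\sum_jw(x_j)\ell_j\Big|\le\epsilon\eta\Big(1+\sum_j|\ell_j|\Big)\le2\epsilon A .$$
Also $|w(x_j)-\hat w_j|\le2\epsilon\hat w_j$. Together these give $|w-F|\le4\epsilon A$ on $Q$.

At a zero $z\in Q$ of $v$, we have $w(z)=\eta$ and $A(z)\ge\min_j\hat w_j\ge\eta/(2\epsilon)$. Thus $F(z)\le6\epsilon A(z)$. The same inequality holds at the minimizer $x_0$, so $w(x_0)\le10\epsilon A(x_0)$. Therefore
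$$\hat w_0\le11\epsilon A(x_0)\le\tfrac{11}{40}\max_j\hat w_j|\ell_j(x_0)| .$$
Since $11/40<1/e$, the claim follows.

Every iteration, with or without a replacement, thus changes $\Phi$ by at least $1-\mathcal E/\epsilon$. The total increase is at least $6dL-dL=5dL$. But the absolute determinant started at its maximum, and $e^{-3L}\le w\le e^L$. So the total increase is at most $4dL$, a contradiction. ∎

**Lemma 8.** *Let a study run without a time limit. It always uses $O(b^2)$ probes. With probability $1-O(1/b)$, it issues a cap within $O(b^2/\ln b)$ probes under the hypotheses of Theorem 2(b), and within $O(b)$ probes under those of Theorem 2(c).*

*Proof.* The three steps use $O(b)$, at most $b^{3/2}$, and $O(b^2)$ probes respectively. Their schedule is deterministic, so we may draw the noises for all scheduled probes in advance. Drop the arm index and take $b$ large throughout.

*Accuracy of probes.* Let $\alpha\in(0,1]$ be a Hölder exponent for both $\mu$ and $v$. Put $a=\alpha/4$ and $\kappa=\alpha/(3m)$. With probability $1-O(1/b)$, every probe noise has $|\xi|\le\ln b$. We work on this event.

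The function $\sqrt v$ is $\alpha/2$-Hölder, so each probe at $x$ satisfies
$$|Y-\mu(x)-\sqrt{v(x)}\,\xi|\le e^{-ab}.\tag{2}$$
For a call to Estimate, put $S=\frac1{2M}\sum_l(\xi_{2l}-\xi_{2l-1})^2$. Unconditionally, these variables are independent across calls and have law $\chi_M^2/M$. By (2) and the Euclidean triangle inequality,
$$\big|\sqrt{\hat w}-\sqrt{\eta+v(x)S}\big|\le\sqrt2\,e^{-ab}.$$
The ratio $(\eta+v(x)S)/(\eta+v(x))$ lies between $1$ and $S$. So whenever $\eta\ge e^{-ab}$,
$$\text{error}\le|\ln S|+6e^{-ab/2}.\tag{3}$$

*When Certify succeeds.* Suppose that
$$\kappa\ln b\le L\le ab,\qquad v(x)\le e^{-L},\qquad k\ge8b^2/L.\tag{4}$$
Then (2) gives
$$|Y_l-Y_0|\le e^{-L/2}(2\ln b+2)\le\gamma e^{-L/4}\le\gamma e^{-2b^2/k},$$
so $\text{Certify}(x,k)$ issues a cap.

*The grid.* By the chi-square tail bound, all calls in step 1 have $|\ln S|\le1$, except with probability $\sqrt b\,e^{-\Omega(\sqrt b)}$. Some center lies within $O(b^{-1/(2m)})$ of a zero of $v$. By (3),
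$$v(y_0)\le e^3\big(1/b+O(b^{-\alpha/(2m)})\big)\le b^{-\kappa}.$$
Apply (4) with $L=\kappa\ln b$. If step 3 is reached, it issues a cap no later than the first $k\ge8b^2/(\kappa\ln b)$. This proves the claim for case (b).

*The analytic case.* Take $\beta$ from Theorem 1(i), and fix an integer $q>\max(\beta,1/\kappa,3/a)$.

A call to Exchange makes $(d+1)\lceil6dL\rceil\le14d^2L$ estimates. The values of $L$ used in an attempt sum to at most $2b$. Hence attempts $1,\dots,q$ use $O(b)$ probes in total, and they fit within the budget of step 2. It remains to show that attempt $q$ issues a cap if it is reached.

Each call to Exchange in this attempt has $(\ln b)/q\le L<b/q$. Thus $\eta\ge e^{-ab}$ and (3) applies. By (1) and Markov's inequality, the sum over the call satisfies
$$\mathbb P\Big(\sum|\ln S|>L/50\Big)\le e^{-3qL+L}\le e^{-2qL}\le b^{-2}.$$
There are $O(\ln b)$ calls. So, outside a further event of probability $O(1/b)$, the errors in each call sum to at most
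$$L/50+84d^2Le^{-ab/2}\le L/40 .$$

We show by induction that $v(y)\le e^{-L}$ throughout the attempt. This holds at the start because $1/q<\kappa$. Suppose it holds when a call begins, and note that $L\ge(\ln b)/q$ is large.

- Since $q>\beta$, Theorem 1(i) puts a zero of $v$ in $Q$.
- Since $v$ is bounded, $\max_Q w\le e^L$.
- The Taylor polynomial of $w$ at $y$ of degree $4q-1$ has error $O((e^{-L/q})^{4q})=O(e^{-L}\eta)$ on $Q$. This is at most $\epsilon\eta$.

Lemma 7 gives $v(y')\le40d\,e^{L/40-3L}\le e^{-2L}$, which completes the induction.

The loop therefore ends with $v(y)\le e^{-b/q}$. Condition (4) holds with $L=b/q$ and $k=8qb$, so a cap is issued. ∎

*Proof of Theorem 2.* Consider a large epoch $b$, so that $4\gamma<\Delta_i$. By Lemma 5, the waiting rounds contribute $O(\ln N_1)=O(b)$ expected pulls of arm $i$.

There are $O(b)$ calls to Certify. By Lemma 6, the probability that some cap lies outside its stated interval is $O(be^{-2b^2})$. This event contributes $o(1)$ expected pulls over the $N_2$ rounds.

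Outside that event, $U_*\ge\mu_{*,\min}$, and a finite $U_i$ is below $\mu_{*,\min}$. Apply Lemma 5 conditionally on step 2 of Algorithm 3. Step 3 then contributes $O(b^2)$ expected pulls in general, and at most one if $U_i$ is finite. Including the probes, the epoch costs $O(b^2)$ pulls in every case.

Each probe takes at most $e^{mb}/p_0$ rounds in conditional expectation. By Markov's inequality, the studies fail to end within $N_1$ rounds with probability $O(b^2e^{-b})$. So the conclusion of Lemma 8 also holds under the time limit. Its failure event contributes $O(1/b)\cdot O(b^2)=O(b)$ pulls. The epoch therefore costs $O(b^2/\ln b)$ pulls in case (b), and $O(b)$ in case (c).

If round $n$ lies in an epoch $b$ other than the first, then $n\ge e^{b^2/4}$. Summing over the powers of two $b\le2\sqrt{\ln n}$ proves all three bounds. ∎

### B. Proof of Theorem 3

Let $x_l$ and $Y_l$ be the context and reward at the $l$-th pull of arm $i$. Under $\mathbb P_v$, define
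$$\Lambda_k=\sum_{l\le k}\ln^+\frac1{v(x_l)}\in[0,\infty].$$
In all such sums, pulls that never occur contribute zero. The next lemma is the change of measure of [LR85], made uniform in $v$.

**Lemma 9.** *For each $V$ there are $c_0>0$ and $n_0$, with $c_0$ independent of the policy, such that the following holds. If $v\le V$ on $\mathcal X$, $n\ge n_0$, $k\le c_0\ln n$ and $\mathbb P_v(\Lambda_k>\frac12\ln n)\le\frac14$, then $\mathbb E_vT_i(n)\ge k/4$.*

*Proof.* Let $\mathbb P'$ be the instance in which arm $i$ pays $N(\bar\mu,1)$ in every context. Take the constant $\bar\mu$ so large that this is a Weak CMAB with best arm $i$. By consistency and Markov's inequality, $\mathbb P'(T_i(n)<n/2)=O(n^{-3/4})$.

Under $\mathbb P_v$, the conditional mean of $(Y_l-\bar\mu)^2$ is at most $H=V+\max_x(\mu_i(x)-\bar\mu)^2$. With $c_0=1/(8H)$, Markov's inequality gives
$$\mathbb P_v\Big(\sum_{l\le k}(Y_l-\bar\mu)^2>\tfrac12\ln n\Big)\le\tfrac14 .$$

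Let $G$ be the event that $T_i(n)<k$ and that both $\Lambda_{T_i(n)}$ and $\sum_{l\le T_i(n)}(Y_l-\bar\mu)^2$ are at most $\frac12\ln n$. On $G$, every pull of arm $i$ up to round $n$ has positive variance. Each adds at most
$$\tfrac12\ln^+\big(1/v(x_l)\big)+\tfrac12(Y_l-\bar\mu)^2$$
to the log-likelihood ratio of $\mathbb P_v$ against $\mathbb P'$. Hence
$$\mathbb P_v(G)\le n^{1/2}\,\mathbb P'(T_i(n)<k)=O(n^{-1/4}),$$
uniformly in $v$. For large $n$ it follows that $\mathbb P_v(T_i(n)<k)\le\frac34$. ∎

*Proof of part (a).* Here $\Lambda_k\le Ck$ for a constant $C$. Apply Lemma 9 with $k$ a small multiple of $\ln n$. ∎

*Proof of part (b).* We hide successively smaller wells where the policy is unlikely to look. Put $r_j=r$ for the first statement and $r_j=j$ for the second. Start with $v^{(0)}\equiv\epsilon_0=1$ and $B_1=\mathcal X$.

At stage $j$ we have a closed cube $B_j$ on which $v^{(j-1)}$ equals its minimum $\epsilon_{j-1}$. Let $B_j'$ be the concentric cube of half the side. Let $\psi_j$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside $B_j$ and equal to $1$ on $B_j'$. For a large integer $n_j$, define
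$$\lambda_j=\ln n_j,\qquad\epsilon_j=\lambda_j^{-3r_j},\qquad k_j=\Big\lfloor\frac{\lambda_j}{6r_j\ln\lambda_j}\Big\rfloor,\qquad v^{(j)}=v^{(j-1)}-(\epsilon_{j-1}-\epsilon_j)\psi_j .$$
With $c_0,n_0$ from Lemma 9 for $V=1$, choose $n_j\ge n_0$ so large that:

- $\lambda_j\ge2^j$ and $\epsilon_j<\epsilon_{j-1}$;
- $4\lambda_j/(25r_j\ln\lambda_j)\le k_j\le\min(1,c_0)\lambda_j$;
- $B_j'$ contains $\lceil4\lambda_j\rceil$ disjoint closed cubes of side $\lambda_j^{-2}$;
- for the second statement, $\omega(n_j)\ge25j$.

The points $x_1,\dots,x_{k_j}$ meet at most $k_j$ of these cubes. So one of the cubes is met with $\mathbb P_{v^{(j)}}$-probability at most $\frac14$. Call it $B_{j+1}$.

Whenever $r_j\ge r$,
$$\|v^{(j+1)}-v^{(j)}\|_{C^r}\le C_r\epsilon_j\lambda_j^{2r}\le C_r2^{-j}.$$
Hence $v=\lim v^{(j)}$ has the required smoothness. It takes values in $[0,1]$ and vanishes on $\bigcap_jB_j$.

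Outside $B_{j+1}$ we have $v=v^{(j)}\ge\epsilon_j$. The two instances can therefore be coupled until the first pull of arm $i$ in $B_{j+1}$. So with $\mathbb P_v$-probability at least $\frac34$, the first $k_j$ pulls avoid $B_{j+1}$, and then
$$\Lambda_{k_j}\le3r_jk_j\ln\lambda_j\le\tfrac12\ln n_j .$$
Lemma 9 gives $\mathbb E_vT_i(n_j)\ge k_j/4$ for every $j$. ∎

*Proof of part (c).* We show that for almost every translate, $\Lambda_k=O(k^2)$ with probability tending to one.

*Step 1: reduction to one variable.* Take $u$ from Theorem 1(ii), for a cube containing all points within distance $1$ of $\mathcal X-B$. For $y\in\mathcal X-B$, the function $f_y(s)=v(y-su)$ is then not identically zero.

We claim that there are $C,D\ge1$ with the following property. For each such $y$ there is a list of at most $D$ complex numbers $\zeta_j$ such that
$$C^{-1}\prod_j|s-\zeta_j|\le f_y(s)\le C\prod_j|s-\zeta_j|\qquad(0\le s\le1).\tag{5}$$

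By compactness it suffices to prove this for $y$ near a given $y'$. Extend $v$ holomorphically. Choose a thin closed complex rectangle with $[0,1]$ in its interior and no zero of $f_{y'}$ on its boundary. For $y$ near $y'$, Rouché's theorem shows that $f_y$ has a fixed number of zeros $\zeta_j$ in the rectangle, counted with multiplicity. These zeros stay away from the boundary.

The quotient $f_y(s)/\prod_j(s-\zeta_j)$ is holomorphic and has no zeros in the rectangle. On the boundary, its modulus is bounded above and away from zero, uniformly in $y$. The maximum principle, applied to the quotient and its reciprocal, gives (5). Using a finite cover makes the lists measurable in $y$.

Now fix $z_0\in B$ and consider the translates $z=z_0+su$ with $s\in[0,1)$. Write $\mathbb P_s$ for the corresponding instance. The variance at context $x$ is $h_x(s):=f_{x-z_0}(s)$. Let $R_x$ be the set of real parts of its numbers $\zeta_j$.

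*Step 2: nested intervals.* Call a half-open dyadic interval $J\subseteq[0,1)$ *clear for $x$* if $\operatorname{dist}(J,R_x)\ge|J|$. On such an interval, each factor in (5) is at least $|J|$ and varies by a factor of at most two. Therefore
$$\inf_Jh_x\ge C^{-1}|J|^D,\qquad\sup_Jh_x\le C^22^D\inf_Jh_x .\tag{6}$$

Set $J_0=[0,1)$. Let $J_l$ be the largest dyadic interval that contains $s$, lies in $J_{l-1}$, and is clear for $x_l$. If the $l$-th pull never occurs, set $J_l=J_{l-1}$. The policy does not see these intervals.

They exist almost surely for almost every $s$. Indeed, $\bigcup_tR_{X_t}$ is countable and the law of the contexts does not depend on $s$.

Given $J_{l-1}$ and $x_l$, there are at most $6D$ possible values of $J_l$ of any one length. To see this, suppose $J_l\ne J_{l-1}$. Then the parent of $J_l$ is not clear. Each point of $R_{x_l}$ prevents at most three dyadic intervals of a given length from being clear, and each of these has two children.

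*Step 3: the intervals shrink at most geometrically.* Fix $k$. Let $\bar{\mathbb P}$ be the experiment that draws $s$ uniformly and then runs $\mathbb P_s$. Let $\tilde{\mathbb P}$ be the same experiment, except that for $l\le k$ the $l$-th reward of arm $i$ has variance $\sup_{J_l}h_{x_l}$.

Under $\tilde{\mathbb P}$, condition on $J_1,\dots,J_{l-1}$ and on the history up to the decision to make the $l$-th pull. The likelihood of that history depends on $s$ only through those intervals. Given $x_1,\dots,x_{l-1}$, the values of $s$ that produce those intervals are exactly the points of $J_{l-1}$. So $s$ is conditionally uniform on $J_{l-1}$.

By the count in Step 2, the conditional mean of $(|J_{l-1}|/|J_l|)^{1/2}$ is at most
$$6D\sum_{j\ge0}2^{-j}\,2^{j/2}\le21D .$$
It follows that $\tilde{\mathbb E}|J_k|^{-1/2}\le(21D)^k$.

Two normal densities with the same mean and variances $h\le h'$ have ratio at most $\sqrt{h'/h}$ everywhere, with the narrower density in the numerator. So (6) gives $d\bar{\mathbb P}/d\tilde{\mathbb P}\le(C2^{D/2})^k$. With $\Gamma=21DC2^{D/2}$, we obtain
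$$\int_0^1\mathbb E_s|J_k|^{-1/2}\,ds\le\Gamma^k .$$
By Markov's inequality,
$$\int_0^1\sum_{k\ge1}\mathbb P_s\big(|J_k|<(2\Gamma)^{-2k}\big)\,ds\le\sum_{k\ge1}2^{-k}<\infty .$$
Hence, for almost every $s$, the probability that $|J_k|\ge(2\Gamma)^{-2k}$ tends to one.

*Step 4: conclusion.* On that event, (6) and the nesting of the intervals give
$$\Lambda_k\le k\big(\ln C+2Dk\ln(2\Gamma)\big)\le C'k^2,\qquad C'=\ln C+2D\ln(2\Gamma).$$
Apply Lemma 9 with $k=\lfloor\sqrt{\ln n/(2C')}\rfloor$. For almost every $s$, this gives the stated bound with $c=1/(4\sqrt{2C'})$.

The constant $c$ depends on neither $z_0$ nor the policy. The set of $z\in B$ where the bound fails is Borel, and it meets every line parallel to $u$ in a null set. By Fubini's theorem it is null. ∎

### C. Proof of Corollary 4

Logistic networks are real analytic on $\mathbb R^m$. The upper bounds therefore follow from Theorem 2, and the logarithmic lower bound from Theorem 3(a).

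For the remaining bound, fix a consistent policy, an inferior arm $i$, and the weights of the other arms. Let $\mathcal N$ be the Borel set of weights $\theta$ of $g_i$ for which $\liminf_n\mathbb ET_i(n)/\sqrt{\ln n}=0$.

Translating the input by $z$ changes the first-layer biases by a linear function of the first-layer weights. This defines a shear $\tau_z$ of the weight space, which preserves Lebesgue measure.

For almost every $\theta$ the network is not identically zero, as one sees by varying the output bias. For each such $\theta$, Theorem 3(c) shows that $\{z:\tau_z\theta\in\mathcal N\}$ is null. By Fubini's theorem, $\tau_z^{-1}\mathcal N$ is null for some $z$, so $\mathcal N$ is null. Integrating over the weights of the other arms completes the proof. ∎
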